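# Globally ε-Optimal Routes In Frozen Swarms: A Short Proof With A Corrected Discount Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chattopadhyay's paper on swarm routing (arXiv:1104.4251) concerns $N$ stationary agents with at most $m$ neighbors each. It asserts that a distributed update converges, and that the parameter $\theta=\epsilon/m^2$ makes the limiting routes $\epsilon$-optimal. The second assertion is false: it fails on a ring of five agents. Using the link-enabling test from the original proofs, we give elementary proofs of the convergence assertion in full, and of $\epsilon$-optimality for $0<\epsilon<1$ and $\theta\le\epsilon/((m+1)(N-1))$. For $N\ge4$ and $2\le m<N$, this worst-case threshold is best possible up to a factor $(N-1)/((1-\epsilon)(N-3))$. With $\theta$ at most half the threshold, $O(Nm/\epsilon)$ synchronous rounds from zero suffice for $\epsilon$-optimal operation.

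**Key words.** Swarms; Language Measure; Most Reliable Routes

## 1. Introduction & Motivation

Consider a swarm that must reach a target which few of its members can sense, when every move carries a risk of loss. Chattopadhyay [1] proposed a distributed procedure for this task, adapted from an earlier packet-routing scheme [2]. Each agent stores one number, revises it from its neighbors' numbers, and moves along links on which the number increases. There is a single discount parameter $\theta$. The main theorem of [1] concerns a *frozen* swarm, one whose links and failure probabilities are fixed, and it has two parts.

* **(A)** From any initial values in $[0,1]$, the asynchronous updates converge to the optimal language measure [1, Propositions 2 and 3].
* **(B)** If $\theta=\epsilon/m^2$, where $m$ is the largest number of neighbors, then under the limiting policy each agent reaches the target with probability within $\epsilon$ of the best possible [1, Proposition 5].

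**Part (B) is false as stated, so it cannot be proved at that strength.** For $m\ge2$ and $\epsilon<1$, no choice of $\theta$ depending only on $m$ and $\epsilon$ works. We prove (A) in full. We prove the conclusion of (B), for every network of $N$ agents, with

$$\theta=\frac{\epsilon}{(m+1)(N-1)},$$

and show that this value is essentially best possible for small $\epsilon$ and large $N$. The dependence on $N$ disappears if the failure probabilities are bounded away from zero.

The pseudocode and the proofs of [1] use different tests for enabling a link. Our positive results use the test from the proofs. The other test fails already on three agents (Remark 3).

The argument in [1] passes through absorbing graphs, an eigenvalue bound, a resolvent estimate, Cesàro limits and a perturbation analysis of policy iteration. We replace all of these by two inequalities. Let $\nu$ be the vector of limiting values and $p_{ij}$ the probability of surviving link $(i,j)$. For an explicit $\kappa\ge1-(m+1)\theta$,

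$$\nu_i\ge\kappa\,p_{ij}\nu_j\ \text{ on every link},\qquad \nu_i\le p_{ij}\nu_j\ \text{ on every enabled link}.$$

Multiplying the first along a best route, and the second along the route actually taken, gives the result.

Several ingredients are classical. The convergence proof is the monotone contraction argument of dynamic programming [4, 5], in the asynchronous form studied by Bertsekas [6]. Telescoping link inequalities along a path is the usual optimality argument for shortest routes [7]. It is also well known that discounting costs about $\theta$ times a characteristic time of the process. The closest general results we know are the reductions from average reward to discounted reward of Wang, Wang and Yang [8] and, for multichain processes such as this one, of Zurek and Chen [9], [10, Lemma 4.1]. They work with bias functions and transient times, which are not needed here.

The contribution of this note is the direct argument for the swarm model, its constants, and the matching examples. We know of no earlier correction of (B). Our statements about the original result refer to the arXiv text [1]; we have not been able to consult the later related article [11].

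Sections 2 and 3 set out the language measure and the model. Section 4 proves convergence, $\epsilon$-optimality and a runtime bound. Section 5 gives the counterexamples, and Section 6 lists what remains open.

## 2. Background: Language Measure Theory

For our purposes, a probabilistic finite state automaton (PFSA) is a finite Markov chain with transition matrix $\Pi$, a vector $\chi$ of state weights, and a set of controllable transitions. *Disabling* a controllable transition turns it into a self-loop of the same probability. Throughout, $\theta\in(0,1)$ and $\beta=1-\theta$, and inequalities between vectors are elementwise.

**Definition 1 (Language Measure [3]).** The language measure of a PFSA is $\theta(I-\beta\Pi)^{-1}\chi$, that is, the unique solution $y$ of

$$y=\theta\chi+\beta\Pi y. \tag{2.1}$$

Nothing else from this theory is used. The only outside result we need is Banach's fixed point theorem: a contraction of $\mathbb R^N$ has exactly one fixed point, and its iterates converge to that point from any start.

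## 3. The Swarm Model

**Definition 2 (Frozen Network).** The agents form the set $Q=\{0,\dots,N-1\}$, with $N\ge2$, and $0$ is the target. Agent $i$ has a neighbor set $\mathcal N(i)\subseteq Q\setminus\{i\}$ of size $m_i\ge1$, and $m=\max_i m_i$. For $j\in\mathcal N(i)$, the *link* $(i,j)$ has failure probability $\lambda_{ij}\in[0,1]$. We write $p_{ij}=1-\lambda_{ij}$.

Neither symmetry nor connectivity is assumed. An agent with no neighbors can be given one link with $p_{ij}=0$.

**Definition 3 (PFSA Model [1, Definition 11]).** The states are the agents, one *virtual state* for each link, and an absorbing *dump*. Agent $i$ has a controllable transition of probability $1/m_i$ to the virtual state of each link $(i,j)$. From there the chain moves to $j$ with probability $p_{ij}$, and otherwise to the dump. The weight $\chi$ is $1$ at the target and $0$ elsewhere.

A *policy* $S$ specifies for each $i$ the set $S_i\subseteq\mathcal N(i)$ of neighbors whose links stay enabled. Let $\nu^S$ be the resulting language measure. By (2.1), the dump has measure $0$ and the virtual state of $(i,j)$ has measure $\beta p_{ij}\nu^S_j$. So (2.1) is equivalent to the following system on the agents alone:

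$$\nu^S_i=\theta\chi_i+\frac{\beta}{m_i}\Big(\sum_{j\in S_i}\beta p_{ij}\nu^S_j+\sum_{j\in\mathcal N(i)\setminus S_i}\nu^S_i\Big). \tag{3.1}$$

**Definition 4 (Routes).** A *route* from $i$ is a walk along links that ends at its first visit to $0$. Its *reliability* is the product of the $p$'s on its links. Let $r_i$ be the largest reliability of a route from $i$, and $L_i$ the fewest links on a route attaining it. If there is no route, put $r_i=L_i=0$.

Deleting a cycle cannot lower reliability. Hence the maximum exists, and

$$L_i\le N-1,\qquad r_0=1,\qquad p_{ij}r_j\le r_i\ \text{ for every link }(i,j). \tag{3.2}$$

## 4. Decentralized Optimization For The Frozen Swarm

Let $x_i$ be the value currently held by agent $i$.

**Definition 5 (Admissible Links).** A link $(i,j)$ is *admissible at $x$* if $x_i\le\beta p_{ij}x_j$, that is, if its virtual state is worth at least as much as agent $i$.

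When agent $i$ updates, it enables its admissible links, disables the others, and evaluates the right side of (3.1) at the current values. Equivalently,

$$x_i\ \leftarrow\ F_i(x):=\theta\chi_i+\frac{\beta}{m_i}\sum_{j\in\mathcal N(i)}\max\{x_i,\ \beta p_{ij}x_j\}. \tag{4.1}$$

At each step an arbitrary set of agents updates, subject only to each agent updating infinitely often.

**Remark 1 (The Enabling Test).** Rule (4.1) is Algorithm 3 of [1] with the test used in the proofs of Propositions 2 and 7 there. It is also the test that the centralized Algorithm 1 of [1] prescribes for this PFSA. Step (a2) of the printed pseudocode instead compares $x_i$ with $x_j$. Remark 3 deals with that version.

**Proposition 1 (Convergence & Initialization Independence).** *The map $F$ has a unique fixed point $\nu$. For every update schedule and every initial vector in $[0,1]^Q$:*

1. *The values remain in $[0,1]$.*
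2. *They converge to $\nu$.*
3. *We have $\nu\ge\nu^S$ for every policy $S$. Equality holds for the limiting policy $P$, which enables exactly the links admissible at $\nu$.*

*Proof.* By (4.1), $F$ is monotone on $\mathbb R^Q$, maps $[0,1]^Q$ into itself, and satisfies $\|F(x)-F(y)\|_\infty\le\beta\|x-y\|_\infty$. This gives the fixed point and Statement 1.

If $\|x-\nu\|_\infty\le d$ at some time, every later update places the updated coordinate within $\beta d$ of its value in $\nu$. Once all agents have updated, $\|x-\nu\|_\infty\le\beta d$. Repeating this gives Statement 2.

Comparing (3.1) with (4.1) gives $\nu^S\le F(\nu^S)$, so by monotonicity $\nu^S\le F^k(\nu^S)\to\nu$. For $S=P$, the vector $\nu$ solves (3.1), so $\nu=\nu^P$. ∎

The virtual states carry the values $\beta p_{ij}x_j$, so they inherit all three statements. This proves (A).

**Definition 6 (Performance & ε-Optimality [1, Definition 14]).** Let $\rho^S_i$ be the probability of reaching the target from $i$ under $S$. The *Utopian* performance is $\rho^U_i=\max_S\rho^S_i$. A policy $S$ is *$\epsilon$-optimal* if $\|\rho^U-\rho^S\|_\infty\le\epsilon$.

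Self-loops only delay an agent. We may therefore first draw its walk, choosing uniformly among the enabled links at each step, and draw the failures afterwards. Thus $\rho^S_i$ is the expected reliability of this walk, counted as $0$ if the walk never arrives. It follows that $\rho^S_i\le r_i$, with equality when $S$ enables just the links of a cycle-free best route from $i$. Hence

$$\rho^U=r. \tag{4.2}$$

Say that a policy *follows $x$* if it enables only links admissible at $x$, and enables at least one at each agent with $x_i>0$ that has one. The limiting policy follows $\nu$. So does any rule that selects a single best neighbor among the admissible ones.

**Lemma 1 (Enabled Routes).** *Suppose that $x\in[0,1]^Q$, that $x\le F(x)$, and that $S$ follows $x$. Then $x_i\le\rho^S_i\,x_0$ for all $i$.*

*Proof.* We may assume $i\ne0$ and $x_i>0$. Such an agent has an admissible link, since otherwise $F_i(x)=\beta x_i<x_i$. So it has an enabled link. Every enabled link $(i,j)$ satisfies $x_i\le\beta p_{ij}x_j$, and hence

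$$x_j>x_i\qquad\text{and}\qquad p_{ij}\ge x_i/x_j .$$

A walk from $i$ along enabled links can therefore neither repeat an agent nor get stuck before reaching $0$. Multiplying the second inequality along the walk shows that its reliability is at least $x_i/x_0$. ∎

**Proposition 2 (Global ε-Optimality).** *Let $\kappa=\beta^2/(\beta+m\theta)$. Let $S$ be the limiting policy, or any other policy that follows $\nu$. Then for every agent $i$,*

$$\kappa^{L_i}r_i\ \le\ \nu_i\ \le\ \rho^S_i\ \le\ r_i, \tag{4.3}$$

*and consequently*

$$0\le\rho^U_i-\rho^S_i\le(m+1)\,\theta\,L_i\,r_i. \tag{4.4}$$

*In particular, $S$ is $\epsilon$-optimal whenever $\theta\le\dfrac{\epsilon}{(m+1)(N-1)}$.*

*Proof.* Since $1\ge\nu_0=F_0(\nu)\ge\theta+\beta\nu_0$, we have $\nu_0=1$. Lemma 1 and (4.2) now give the last two inequalities in (4.3).

Fix a link $(i,j)$. In $F_i(\nu)$, take the second entry of the maximum indexed by $j$ and the first entry of all the others. This gives

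$$m_i\nu_i\ge\beta(m_i-1)\nu_i+\beta^2p_{ij}\nu_j,$$

that is, $(\beta+m_i\theta)\nu_i\ge\beta^2p_{ij}\nu_j$. Hence $\nu_i\ge\kappa p_{ij}\nu_j$. Multiplying along a best route with $L_i$ links gives the first inequality in (4.3), which is trivial if there is no route.

Finally, $0<\kappa<1$ and $\beta+m\theta\ge1$, so for every integer $L\ge0$,

$$1-\kappa^L\le L(1-\kappa)=L\,\frac{(m+\beta)\theta}{\beta+m\theta}\le(m+1)\theta L. \tag{4.5}$$

This yields (4.4), and $L_ir_i\le N-1$ yields the last claim. ∎

The corrected main theorem is now proved. The bound (4.4) also gives conditions under which the size of the swarm is irrelevant.

**Corollary 1 (Size-Independent Parameters).** *Let $0<\epsilon<1$. The limiting policy is $\epsilon$-optimal in each of the following cases:*

1. *All $\lambda_{ij}\ge\gamma>0$, and $\theta\le e\gamma\epsilon/(m+1)$.*
2. *We have $\theta=\epsilon/m^2$, as in [1], and either all $\lambda_{ij}\ge1/m$ or all $L_i\le m-1$.*

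*Proof.* If all $\lambda_{ij}\ge\gamma$, then $L_ir_i\le L_ie^{-\gamma L_i}\le1/(e\gamma)$, and (4.4) gives case 1. In case 2, $L_ir_i$ is accordingly at most $m/e$ or at most $m-1$. Both are at most $m^2/(m+1)$, so (4.4) applies again. ∎

A smaller $\theta$ slows the convergence of the values. Lemma 1, however, involves only the ratios $x_i/x_0$, so the routes can be good before the values have converged.

**Proposition 3 (Runtime Complexity).** *Let $x^k=F^k(0)$ be the values after $k\ge1$ synchronous rounds from zero, and let $S$ follow $x^k$. Then*

$$\rho^U_i-\rho^S_i\le(m+1)\Big(\theta+\frac1k\Big)L_i\,r_i .$$

*In particular, put $K=2(m+1)(N-1)/\epsilon$. If $\theta\le1/K$ and $k\ge K$, then $S$ is $\epsilon$-optimal.*

*Proof.* We claim that for all $k\ge0$,

$$x^k\le F(x^k),\qquad \max_i x^k_i\le1-\beta^k,\qquad x^k\ge\nu-\beta^kr .$$

All three hold at $k=0$, the last by (4.3). The first persists by monotonicity, and the second because $F_i(x)\le\theta+\beta\max_jx_j$ for $x\ge0$. For the third, suppose $x\ge\nu-cr$ with $c\ge0$. By (3.2), each entry of each maximum in $F_i(x)$ is at most $cr_i$ below its value at $\nu$. Hence $F(x)\ge\nu-\beta cr$, which completes the induction.

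Lemma 1 and (4.3) now give

$$(1-\beta^k)\rho^S_i\ge x^k_i\ge(\kappa^{L_i}-\beta^k)r_i .$$

By (4.5), $(1-\beta^k)(r_i-\rho_i^S)\le(m+1)\theta L_ir_i$. Finally, $\beta^k\le1/(1+k\theta)$, so $\theta/(1-\beta^k)\le\theta+1/k$. ∎

For comparison, [1, Proposition 6] states a bound of $O(Nm^2/(\epsilon(1-\gamma)))$ synchronous rounds to reach $\epsilon$-optimal operation, where $\gamma$ is a lower bound on the failure probabilities. Our $O(Nm/\epsilon)$ lies within that bound despite the change in $\theta$. We do not claim that the decisions stop changing after $K$ rounds, only that they remain $\epsilon$-optimal.

## 5. Counterexamples & Sharpness

Discounting can make a short risky route preferable to a long safe one. The next example shows that the exponent $L_i$ in the bound $\rho_i^S\ge\kappa^{L_i}r_i$ cannot be lowered by more than two.

**Proposition 4 (The Ring).** *Let $n=N-1\ge3$, $2\le m\le n$, $0<\theta<1$ and $0<q\le1$. Join the agents $0,1,\dots,n$ in a ring, with*

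$$p_{i,i-1}=p_{i-1,i}=q\quad(1\le i\le n),\qquad p_{n0}=p_{0n}=\kappa^{n-2}q^n .$$

*Give each agent $m-2$ further links with $p_{ij}=0$. Then $r_n=q^n$ and $L_n=n$, while every policy $S$ that follows $\nu$ has $\rho^S_n=\kappa^{n-2}r_n$.*

*Proof.* The only cycle-free routes from $n$ with positive reliability are the two ways around the ring. The long way is better, which gives $r_n$ and $L_n$.

Put $x_i=(\kappa q)^i$ for $i<n$, and $x_n=qx_{n-1}$. Then $1=x_0\ge\dots\ge x_n>0$. A link $(i,j)$ is thus inadmissible at $x$ if $j>i$ or $p_{ij}=0$. The link $(n,n-1)$ is also inadmissible, because $\beta qx_{n-1}=\beta x_n<x_n$.

Each agent $i\neq0$ is left with exactly one link $(i,j)$, namely $(i,i-1)$ for $i<n$ and $(n,0)$ for $i=n$. This link satisfies $x_i=\kappa p_{ij}x_j$, and it is admissible because $\kappa<\beta$. Therefore $F_0(x)=\theta+\beta=1$, and for $i\ne0$,

$$F_i(x)=\frac{\beta}{m}\Big((m-1)x_i+\frac{\beta x_i}{\kappa}\Big)=x_i .$$

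By uniqueness, $x=\nu$. So agent $n$ enables only its direct link to the target, and $\rho^S_n=p_{n0}$. ∎

For even $m$, this network can be realized with a common communication radius by placing the agents at the vertices of a regular polygon.

**Corollary 2 (Failure Of The Original Parameter).**

1. *Statement (B) fails on a ring of five agents whose failure probabilities are symmetric and lie strictly between $0$ and $1$.*
2. *Let $N\ge4$, $2\le m<N$ and $0<\epsilon<1$. If $\theta$ makes the limiting policy $\epsilon$-optimal on every network with these values of $N$ and $m$, then*

$$\theta\le\frac{\epsilon}{(1-\epsilon)(m+1)(N-3)} .$$

*Proof.* For Statement 1, take $n=4$, $m=2$, $q=0.99$ and $\epsilon=1/2$. Then $\theta=\epsilon/m^2=1/8$ and $\kappa=49/72$, so

$$\rho^U_4-\rho^P_4=0.99^4\big(1-(49/72)^2\big)>0.96\cdot0.53>\epsilon .$$

For Statement 2, take $q=1$. Then $\epsilon$-optimality requires $\kappa^{N-3}\ge1-\epsilon$. Since $1/\kappa=(1+(m-1)\theta)/(1-\theta)^2\ge1+(m+1)\theta$, we obtain

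$$\frac1{1-\epsilon}\ge\kappa^{-(N-3)}\ge1+(N-3)(m+1)\theta ,$$

which rearranges to the claim. ∎

**Remark 2 (A Gap In The Original Proof).** The proof of (B) relies on [1, Lemma 3]. That lemma bounds the distance between the language measure and its limit as $\theta\to0$ by $\theta\|\chi\|_\infty/(1-|\mu|)$, where $\mu$ is an eigenvalue of $\Pi$ of largest modulus among those different from $1$. Consider a chain that moves deterministically through $\ell\ge2$ states of weight $0$ into an absorbing state of weight $1$. Here $\mu=0$, but the distance is $1-\beta^\ell>\theta$. The eigenvalues do not detect the length of the route.

**Remark 3 (The Test Printed In The Pseudocode).** Enabling $(i,j)$ exactly when $x_j\ge x_i$ does not rescue (B). Take a triangle with symmetric probabilities $p_{10}=p_{21}=1$ and $p_{20}=0$, so that $r_2=1$.

Suppose the decisions settle on a policy $S$. The contraction argument of Proposition 1, applied to (3.1), shows that the values converge to $\nu^S$. We have $\nu^S_0\ge\theta$, and $\nu^S_i\le\beta\max_j\nu^S_j$ for $i\ne0$. So the target has the strictly largest value, and the printed test enables $(2,0)$.

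Agent $2$ then takes this link with probability at least $1/2$. Hence $\rho^S_2\le1/2$ for every $\theta$, and (B) fails for all $\epsilon<1/2$. Part (A) also fails for this test when $\theta$ is small, since (3.1) gives $\nu^S_2\le1/2<\kappa^2\le\nu_2$.

## 6. Future Work

Three questions are not settled here.

1. For $N\ge4$ and $2\le m<N$, the worst-case loss of the limiting policy lies between $1-\kappa^{N-3}$ and $1-\kappa^{N-1}$. We have not determined its exact value.
2. Proposition 3 assumes synchronous rounds and zero initial values. A similar bound for other schedules and initial values would be useful.
3. All our results concern frozen swarms. The treatment of moving swarms in [1, Section 5] invokes (B), and should be revisited with the corrected parameter.
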